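\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of Truthfulness for Diffusion with Fair Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the fair diffusion mechanism of Zhang, Zhao and Zhang, which sells one item on an undirected social network and rewards buyers who connect the seller to the winner. Their main theorem says that bidding truthfully and inviting all neighbours is a dominant strategy. Its proof sorts the buyers into four groups and follows how a misreport moves a buyer between them. We replace this analysis by one utility formula. A buyer either gets zero whatever she does, or gets a constant plus the outcome of a choice between the item and a resale price, and withholding invitations cannot raise that price. Individual rationality and the revenue guarantee follow in a few lines. We keep two conventions of the original paper: a buyer can cut only edges to buyers who cannot be reached without her, and rewards are shared along simple paths. An example shows that both are needed.
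\end{abstract}

\section{Introduction}
A seller benefits from a larger market, but the buyers she knows have no reason to bring in competitors. Diffusion auctions resolve this conflict by paying for invitations. Li \textit{et al.} introduced the information diffusion mechanism (IDM), which pays the cut-points between the seller and the winner~\cite{idm}. Zhang, Zhao and Zhang then proposed the fair diffusion mechanism (FDM), which also pays the buyers lying between consecutive cut-points~\cite{fdm}. Their main theorem states that FDM is incentive compatible.

The extra rewards are what make this theorem delicate. They are defined relative to the highest bidder, so a misreport can change who is rewarded and which formula applies. The proof in~\cite{fdm}, the only one we know, treats four groups of buyers and two kinds of misreport for each group. It then subdivides according to the buyer's new role.

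In this paper, we give a proof that never compares a buyer's roles before and after a misreport. We write her reward as a single expression that mentions neither the highest bidder nor her own action. Unless an earlier buyer blocks her, which is outside her control, her truthful utility then has the form
\[
\text{constant}+\max\{\text{valuation},\ \text{resale price}\}.
\]
Incentive compatibility becomes one inequality, which covers ties and joint misreports of bid and neighbours. As in~\cite{fdm}, a buyer can cut only edges to buyers who depend on her, and rewards are shared along simple paths. We use no result of~\cite{fdm}, and the only outside tool is Menger's theorem.

Several earlier papers are close to ours. Li \textit{et al.} gave a short proof of incentive compatibility for a class of mechanisms in which cut-points buy and resell the item~\cite{cdm}. However, that class pays nobody else, so it does not contain FDM. Li, Hao and Zhao characterized incentive compatible diffusion auctions by critical bids~\cite{char}. Our formula has the shape they identified, and our work is to show that FDM has this shape. Gu \textit{et al.} separated a diffusion auction from a redistribution added on top of it, for a different redistribution rule~\cite{nrmf}. Guo and Hao surveyed the area and displayed the FDM payment as a resale term minus a reward~\cite{survey}.

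Our proof also borrows three classical ideas: Vickrey's threshold argument~\cite{vickrey}, Groves' observation that a transfer independent of a buyer's report does not affect her incentives~\cite{groves}, and Cavallo's rebates~\cite{cavallo}. The last already motivated the rewards in~\cite{fdm}.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:fdm} recalls FDM, identifies the sets it uses and explains the two conventions. Section~\ref{sec:prop} proves the three theorems of~\cite{fdm}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
A seller $s$ offers one item on a finite undirected graph whose other nodes are buyers. Buyer $i$ has a private valuation $v_i\ge0$. Her action consists of a bid $b_i\ge0$ and a set of invited neighbours, and withholding an invitation cuts the corresponding edge. Let $G$ be the component of $s$ that remains and let $N$ be its set of buyers. Buyers outside $N$ take no part. If $\pi_i\in\{0,1\}$ indicates whether $i$ gets the item and $p_i$ is her net payment, her utility is $u_i=\pi_iv_i-p_i$. The seller's revenue is $\sum_{i\in N}p_i$.

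The first convention is stated at the start of the proof of Theorem~2 in~\cite{fdm}.
\begin{itemize}
\item[(C1)] Buyer $i$ can cut the edge to a neighbour $k$ only if every path from $s$ to $k$ passes through $i$.
\end{itemize}
An invitation from such a $k$ back to $i$ lies on no simple path from $s$, so nothing is lost by deleting the edge in both directions.

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if $u_i\ge0$ whenever $b_i=v_i$, whomever $i$ invites and whatever the others do.
\end{definition}

\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if, for every buyer $i$ and all actions of the others, bidding $v_i$ and inviting all neighbours maximizes $u_i$ over all bids and all cuts allowed by (C1). Buyers whom a cut disconnects from $s$ drop out, and the rest keep their actions.
\end{definition}

For $S\subseteq N$, the highest bid outside $S$ is denoted by
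\[
W(S)=\max\{b_k: k\in N\setminus S\},\qquad \max\emptyset=0.
\]
Enlarging $S$ cannot increase $W(S)$.

\section{Fair Diffusion Mechanism}
\label{sec:fdm}
In this section, we restate FDM and describe its sets as connected components. We begin with the graph notions involved.

\begin{definition}
A buyer $c$ is a strong critical ancestor, or simply an \textbf{ancestor}, of buyer $i$ if every path from $s$ to $i$ contains $c$. She is a \textbf{proper} ancestor if $c\ne i$. The set of buyers who have $c$ as an ancestor is denoted by $V_c$.
\end{definition}

The ancestors of $i$ form a chain. Indeed, if $c$ precedes $c'$ on one simple path from $s$ to $i$, then $c$ is an ancestor of $c'$, since a path to $c'$ avoiding $c$ would extend to $i$. We call the last proper ancestor of $i$, if there is one, her \textbf{parent}.

\begin{definition}
A \textbf{branch} of a buyer $c$ is the node set of a component of $G-c$ that does not contain $s$. The branches of $c$ partition $V_c\setminus\{c\}$, and $K(c,i)$ denotes the one containing $i$.
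\end{definition}

A branch $K$ of $c$ is attached to the rest of $G$ only at $c$. Hence \emph{a simple path that starts outside $K$ and enters $K$ cannot leave it}. In particular, $V_k\subseteq K$ for all $k\in K$.

The second convention says who shares a reward.
\begin{itemize}
\item[(C2)] If $c$ is the parent of $k$, the set $M_{ck}$ of weak critical ancestors between them consists of all inner nodes of simple paths from $c$ to $k$.
\end{itemize}
This is the description given in~\cite{fdm} after Definition~8 and in the conclusion. That paper also defines these buyers through minimal cut sets, which is not equivalent (see Section~\ref{sec:comp}).

\begin{framed}
\noindent\textbf{Fair Diffusion Mechanism (FDM)~\cite{fdm}}
\begin{enumerate}
\item Choose a highest bidder $h$, and let $c_1,\dots,c_m=h$ be her ancestors in order. For $2\le j\le m$, put
\[
F_j=\{c_j\}\cup M_{c_{j-1}c_j},\qquad K_j=\bigcup_{k\in F_j}V_k .
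\]
Also put $F_1=\{c_1\}$ and $K_{m+1}=\emptyset$.

\item \textbf{Allocation.} The winner is the first $c_w$ with $b_{c_w}=W(K_{w+1})$.

\item \textbf{Payments.} Each $c_j$ with $j\le w$ pays $W(V_{c_j})$, and each $c_j$ with $j<w$ receives $W(K_{j+1})$.

\item \textbf{Rewards.} For $2\le j\le w$, each $i\in F_j$ also receives
\[
R_i=\frac{W(V_i\cup V_g)-W(K_j)}{|F_j|}.
\]
If $i\ne c_j$, then $g=c_j$. If $i=c_j$, then $g$ is a member of $F_j\setminus\{c_j\}$ that maximizes the highest bid in $V_g$. If there is no such member, $g=c_j$ and the reward is zero.
\end{enumerate}
\end{framed}

There are no other transfers. Ties are broken at random in~\cite{fdm}, and our statements hold for every way of breaking them. One may picture the item travelling along $c_1,c_2,\dots$, with each holder buying it and then keeping or reselling it.

As a running example, take the edges and valuations
\begin{gather*}
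so,\ sa,\ ae,\ ay,\ ez,\ yz,\ ex,\ xz,\\
v_a=v_e=0,\quad v_o=1,\quad v_x=v_y=13,\quad v_z=14 .
\end{gather*}
With truthful actions, $(c_1,c_2)=(a,z)$ and $F_2=K_2=\{e,x,y,z\}$. Buyer $a$ pays $1$ and receives $1$. Buyer $z$ wins and pays $13$. Each member of $F_2$ receives the reward $(13-1)/4=3$.

The following standard property of the blocks of a graph shows that $F_j$ and $K_j$ depend only on the branch of $c_{j-1}$ in which $h$ lies. Its proof uses the two-path fan form of Menger's theorem~\cite[Section~3.3]{diestel}: if $x,c,k$ are distinct and no single node other than $x$ meets all paths from $x$ to $\{c,k\}$, then there are paths from $x$ to $c$ and from $x$ to $k$ that share only $x$.

\begin{lemma}\label{lem:branch}
Let $K$ be a branch of $c$, and let $F$ be the set of buyers in $K$ whose parent is $c$. Then the sets $V_k$ with $k\in F$ partition $K$, and $\{k\}\cup M_{ck}=F$ for every $k\in F$.
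\end{lemma}

\begin{proof}
Each buyer in $K$ has exactly one ancestor in $F$, namely the one following $c$. This gives the partition.

Fix $k\in F$. A simple path from $c$ to $k$ stays in $K\cup\{c\}$. It enters no branch of a member of $F$, because it could not leave again. So its nodes other than $c$ lie in $F$. Conversely, let $x\in F\setminus\{k\}$. Some path from $x$ to $k$ avoids $c$, since $K$ is connected. No node other than $x$ and $c$ meets all paths from $x$ to $c$, since it would be a proper ancestor of $x$ after $c$. Menger's theorem now gives a simple path from $c$ through $x$ to $k$.
\end{proof}

Thus, for $2\le j\le m$, we have $K_j=K(c_{j-1},h)$, and $F_j$ is the set of buyers in $K_j$ with parent $c_{j-1}$. Also $K_{j+1}\subseteq V_{c_j}\subseteq K_j$.

\subsection{Comparison with Other Readings of FDM}
\label{sec:comp}
The running example shows that FDM is not IC if (C1) is dropped, or if minimal cut sets are used in place of (C2). The proofs below do not depend on this subsection.

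Without (C1), buyer $e$ can cut the edge $ex$. Then $F_2=\{e,y,z\}$, and her reward rises from $3$ to $(13-1)/3=4$. The same happens if only the direction from $e$ to $x$ is removed. This gain from shrinking the denominator is known for Cavallo's mechanism on networks~\cite{nrm}.

Suppose instead that, as in Definition~7 of~\cite{fdm}, a weak critical ancestor of $k$ must belong to a minimal set of buyers separating $k$ from $s$. For $z$ these sets are $\{a\}$, $\{z\}$ and $\{e,y\}$, so $x$ has utility $0$ when truthful. For $x$ they are $\{a\}$, $\{x\}$, $\{e,y\}$ and $\{e,z\}$. By bidding $15$, buyer $x$ wins, pays $14$ and receives the reward $(13-1)/4=3$. Her utility rises to $2$.

\section{Properties of FDM}
\label{sec:prop}
In this section, we compute the utility of an arbitrary buyer and read off IR, IC and the revenue guarantee. Throughout, FDM is defined with (C2).

Call buyer $i$ \textbf{blocked} if $b_c=W(K(c,i))$ for some proper ancestor $c$ of $i$. Such buyers correspond to the unlucky buyers of IDM~\cite{idm}. Define the \textbf{purchase price} and the \textbf{resale price} of $i$ by
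\[
P_i=W(V_i),\qquad Q_i=\min_B W(\{i\}\cup B),
\]
where $B$ ranges over the branches of $i$ and the empty set. If $i$ has a parent $c$, let $K=K(c,i)$, let $F$ be as in Lemma~\ref{lem:branch}, and define her \textbf{rebate} by
\begin{equation}\label{eq:rho}
\rho_i=\frac{\min_{k\in F}W(V_i\cup V_k)-W(K)}{|F|}.
\end{equation}
If she has no parent, let $\rho_i=0$. None of these definitions refers to $h$ or to the winner. Since $\{i\}\cup B\subseteq V_i$ and $V_i\cup V_k\subseteq K$, we have $Q_i\ge P_i$ and $\rho_i\ge0$.

\begin{lemma}\label{lem:utility}
A blocked buyer has utility $0$. Every other buyer $i\in N$ has
\begin{equation}\label{eq:u}
u_i\le\rho_i-P_i+\max\{v_i,Q_i\},
\end{equation}
with equality if $b_i=v_i$.
\end{lemma}

\begin{proof}
If $i\in F_j$, her proper ancestors are $c_1,\dots,c_{j-1}$, and $K(c_t,i)=K_{t+1}$ for $t<j$. By the allocation rule, \emph{a member of $F_j$ is therefore unblocked exactly when $j\le w$}. The item and the transfers concern only $F_1,\dots,F_w$, so a blocked buyer has utility $0$. Now let $i$ be unblocked.

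\emph{Her reward is $\rho_i$.} If $i\in F_j$ for some $j\ge2$, then $j\le w$ and she receives $R_i$. The sets $V_k$ with $k\in F_j$ are disjoint, so the minimum in~\eqref{eq:rho} is attained by removing, among those other than $V_i$, one with the highest bid. The mechanism's $V_g$ is such a set; for $i\ne c_j$ this is because $h\in V_{c_j}$. Hence $R_i=\rho_i$, and both are $0$ if $F_j=\{i\}$. If $i$ is in no such $F_j$, she receives no reward. Then either she has no parent, or $h\notin K$ and every value of $W$ in~\eqref{eq:rho} equals $b_h$. So $\rho_i=0$.

\emph{The rest of her utility is $v_i-P_i$ with $b_i\ge Q_i$, or $Q_i-P_i$ with $b_i\le Q_i$.} If $h\notin V_i$, the rest is $0$ and $P_i=Q_i=b_h\ge b_i$. If $h\in V_i$, then $i=c_j$ with $j\le w$, and she pays $P_i$. Moreover,
\[
W(K_{j+1})=\max\{b_i,Q_i\}.
\]
Indeed, for $i=h$ both sides are $b_h$, and for $i\ne h$ the minimum defining $Q_i$ is attained at the branch $K_{j+1}$ containing $h$. So she wins if $b_i\ge Q_i$, and receives $Q_i$ otherwise.

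Adding the two parts gives~\eqref{eq:u}, with equality when $b_i=v_i$.
\end{proof}

The first consequence is that a truthful bidder never makes a loss.

\begin{thm}
FDM satisfies IR.
\end{thm}

\begin{proof}
If $b_i=v_i$, Lemma~\ref{lem:utility} gives $u_i=0$ or $u_i\ge\rho_i+Q_i-P_i\ge0$.
\end{proof}

For the main theorem, it remains to see that a buyer influences the right side of~\eqref{eq:u} only through $Q_i$, and cannot raise it.

\begin{thm}\label{thm:ic}
Under (C1) and (C2), FDM satisfies IC.
\end{thm}

\begin{proof}
Fix the actions of the other buyers. If $i$ is not reached, her action is irrelevant. Otherwise, compare her truthful action with any deviation, whose quantities we mark by primes. By (C1), the deviation changes only $b_i$ and edges between $i$ and her branches.

A simple path with both ends outside these branches does not enter them, so all such paths are unaffected. Hence the ancestors of $i$ and the set $F$ in~\eqref{eq:rho} stay the same. So do the sets of participants outside $V_i$, outside $V_i\cup V_k$ for $k\in F$, and outside $K(c,i)$ for each proper ancestor $c$. None of these sets of participants contains $i$. Therefore $P_i'=P_i$ and $\rho_i'=\rho_i$, and $i$ is blocked under both actions or under neither.

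Each branch of $i$ either keeps an edge to $i$ and remains a branch, or drops out entirely. Thus, for every $B$ in the definition of $Q_i$, the set $B\cap N'$ is allowed in the definition of $Q_i'$ and leaves a subset of the same bids. So $Q_i'\le Q_i$.

If $i$ is blocked, both utilities are $0$. Otherwise, Lemma~\ref{lem:utility} gives
\[
u_i'\le\rho_i-P_i+\max\{v_i,Q_i'\}\le\rho_i-P_i+\max\{v_i,Q_i\}=u_i.\qedhere
\]
\end{proof}

Finally, formula~\eqref{eq:rho} also yields the revenue guarantee. Recall that IDM~\cite{idm} consists of steps 1--3 of FDM with $K_j$ replaced by $V_{c_j}$ for $2\le j\le m$.

\begin{thm}
At every action profile, FDM earns the seller at least as much as IDM, and IDM earns at least as much as the second-price (VCG) auction among her neighbours.
\end{thm}

\begin{proof}
For $2\le j\le w$, taking $k=c_j$ in~\eqref{eq:rho} shows that $\sum_{i\in F_j}\rho_i\le W(V_{c_j})-W(K_j)$. The revenue of FDM is therefore
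\[
W(V_{c_1})+\sum_{j=2}^{w}\Bigl(W(V_{c_j})-W(K_j)-\sum_{i\in F_j}\rho_i\Bigr)\ge W(V_{c_1}).
\]
The payments of IDM telescope to $W(V_{c_1})$. This value does not depend on tie-breaking: if two highest bidders have different first ancestors, it equals the highest bid for both. No neighbour of $s$ other than $c_1$ can lie in $V_{c_1}$, so $W(V_{c_1})$ is at least the second-highest bid among these neighbours (taken as $0$ if there is only one).
\end{proof}

\section{Conclusion}
\label{sec:con}
In this paper, we have reproved the guarantees of FDM under the conventions (C1) and (C2). Seen from one buyer, the mechanism offers either nothing, or a fixed rebate together with a purchase followed by an optional resale. The four groups in the original proof are different outcomes of this one offer.

The example in Section~\ref{sec:comp} suggests a direction for future work. When buyers can cut arbitrary edges, they can shrink the set with which they share a reward. It would be useful to find a sharing rule that removes this incentive while keeping the beneficiaries and the revenue guarantee of FDM.

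\end{document}
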